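# THE CRITICAL MASS FOR ROBUST PROTOCOL DESIGN IN ONLINE COMMUNITIES WITH SELFISH USERS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reputation protocol is usually judged by its best equilibrium, although selfish users may settle on its worst. This paper determines what it costs to remove the bad equilibria in a large finite community with random matching and noisy reports. Let $b$ and $c$ be the benefit and cost of a service, $\delta$ the discount factor and $\varepsilon$ the report error, with $\delta(1-2\varepsilon)b>c$. The answer changes abruptly when the fraction of compliant users crosses $\alpha^*=(1-\delta)c/(\delta(1-2\varepsilon)b)$. Below $\alpha^*$, every protocol has an equilibrium in which no selfish user ever serves. Above $\alpha^*$, the cost vanishes as the population grows: any Nash equilibrium of any protocol can be converted into a protocol with almost the same welfare, in which obedience is the only rationalizable strategy. The discount factor and the error rate stay fixed. The same threshold governs best-response learning. Above it, near-optimal behavior is learned in a time independent of the population size. Below it, escaping from free-riding takes exponential time under every protocol.**

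## I. INTRODUCTION

Members of an online community rarely meet twice, so a contribution must be repaid by third parties. Social norms arrange this by keeping records and telling each member whom to serve [2][3]. A good record, however, is valuable only if others honor it. If nobody does, nobody works for one, and free-riding sustains itself.

Most work on protocol design studies the favorable equilibrium. Zhang, Park and van der Schaar [4] optimize over a class of sustainable norms. Xiao and van der Schaar [5] show that nonstationary ratings can approach the social optimum at a fixed error rate as users become patient. Clark, Fudenberg and Wolitzky [6] study which records can support cooperation in a continuum. These results leave the unfavorable equilibria in place.

Zhang and van der Schaar [1] ask for more: a protocol under which adaptive users in a finite community reach cooperation from any initial state. They study threshold norms under a fixed model of beliefs, using stochastic stability [7] as the error rate tends to zero. Their question raises a general one. *At a given discount factor and error rate, how much welfare must a designer give up to make its intended behavior the only one that rational users can adopt?*

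There are reasons to expect a real loss. In monetary search models, a group of government agents can eliminate the nonmonetary steady state [8][9], but in [8] the same policy also eliminates a better monetary one. Unique implementation is typically costly in static coordination problems as well [10][11]. The closest positive result is that of Koh, Sanguanmoo and Uzui [12]. They close the gap between the best and worst equilibrium of dynamic supermodular games by releasing information about a state in which the desired action is dominant. Our game has no such state, no supermodularity and no transfers. Actions are hidden, and every reward is a service that another user must provide.

We answer the question for protocols with arbitrary records, private messages and dependence on the past. Suppose that a fraction $\alpha$ of users, such as seeds run by the operator, follow recommendations. If $\alpha<\alpha^*$, no protocol can guarantee anything beyond the work of these users (Theorem 1). If $\alpha>\alpha^*$, the designer can asymptotically guarantee the welfare of the best equilibrium of the best protocol (Theorem 2). The proof does not identify that equilibrium. It takes an arbitrary one as input and makes it dominance solvable.

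Several ingredients have precedents. Committed players shape the end of a repeated game in [13]. Small-probability modifications of a mechanism produce iterated dominance in [14]. An intervention triggered by a shortfall in aggregate play is used in [12], and our large-population estimates are standard propagation of chaos [15]. The construction adds two devices. One gradually replaces the incentives of an arbitrary equilibrium by one-period rewards, without violating any incentive constraint. The other detects disobedience without distorting users' beliefs about the protocol's hidden state.

Section II describes the model and the design problem. Section III constructs the protocol and derives its consequences for learning. Section IV evaluates the threshold, and Section V concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

*A. Network assumption*

There are $N$ users. A set $A$ of $\lceil\alpha N\rceil$ users is *compliant*, where $0\le\alpha<1$, and the others are *selfish*. We call this a user's *type*. The managing device knows $A$.

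In each period, an independent, uniformly random permutation without fixed points assigns a client to every user. Each user thus acts once as a server and once as a client. A server chooses $z\in\{0,1\}$, pays $cz$ and gives its client $bz$, where $b>c>0$. Selfish users discount payoffs by $\delta\in(0,1)$.

Each transaction produces a report $y\in\{0,1\}$, which differs from $z$ independently with probability $\varepsilon\in(0,1/2)$. We adopt the perception-error interpretation mentioned in [1]: the client observes $y$, and does not observe $z$ or the benefit $bz$. The server also observes $y$. The device observes all matchings and reports.

*B. Repeated game formulation*

At the start of each period, a *protocol* $\kappa$ chooses a message from a finite set for every ordered pair $(i,j)$. The choice may be random and may depend on everything the device has seen or done. The matching is then drawn, and if $i$ serves $j$, user $i$ receives the message for $(i,j)$. Every message contains a recommendation $r\in\{0,1\}$, which compliant users follow. It may also contain reputations or the community configuration, as in [1][5].

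A user's *history* lists the messages and reports it has seen, ending with its current message. A pure strategy maps possible histories to actions. *Obedience* is the strategy that always follows the recommendation.

Every report has positive probability after every action, so the set of possible histories does not depend on the strategies. Moreover, a user influences others' behavior only through its reports, which it sees. Its posterior at a history therefore does not depend on its own past actions, and the one-shot deviation principle applies.

Define
$$\psi(0)=\frac{1-2\varepsilon}{1-\varepsilon},\qquad \psi(1)=-\frac{1-2\varepsilon}{\varepsilon}.$$
For $e\sim\mathrm{Bernoulli}(\varepsilon)$ we have $E\psi(e)=0$, $E|\psi(e)|\le2$ and $E[\psi(e)(1-e)]=1-2\varepsilon$.

Let $u_s$ be a user's period-$s$ payoff, and let $e_t$ indicate that its period-$t$ report differs from its intended action $z_t$. Reversing that action multiplies the probability of each continuation by $1-\psi(e_t)$. The loss from a single reversal is therefore
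$$E\Big[c(1-2z_t)+\psi(e_t)\sum_{s>t}\delta^{s-t}u_s\ \Big|\ \text{history}\Big].\tag{1}$$
In a Nash equilibrium this is nonnegative at every history. For a mixed equilibrium, we also condition on the user's own pure strategy.

*C. Robust protocols and the design problem*

Let $\bar z_t$ be the fraction of servers who serve in period $t$. The social welfare of a strategy profile $\sigma$ is
$$U(\kappa,\sigma)=(b-c)\limsup_{n\to\infty}\frac1n\sum_{t<n}E\bar z_t .$$

**Definition 1 (Protocol Designer's Problem).** The *sustainable* welfare and the *guaranteed* welfare are
$$U^*(N)=\sup_\kappa\sup_\sigma U(\kappa,\sigma),\qquad U_*(N)=\sup_\kappa\inf_\sigma U(\kappa,\sigma),$$
where $\sigma$ ranges over all Nash equilibria under $\kappa$, pure or mixed, obedient or not.

Our protocols have a property stronger than uniqueness of equilibrium.

**Definition 2 (Robust Protocol).** A protocol is *$(K,\zeta)$-robust* if there are sets of pure strategies $\Sigma_0\supseteq\dots\supseteq\Sigma_K$ such that:

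1. $\Sigma_0$ contains all strategies, and $\Sigma_K$ contains only obedience.
2. For $k<K$, if a selfish user is certain that all but at most $\zeta N$ of the other selfish users play in $\Sigma_k$, then all its best responses lie in $\Sigma_{k+1}$. Its belief may be correlated across users.

Best responses exist by compactness and discounting. Under a robust protocol, obedience is therefore the unique rationalizable strategy and the unique Nash equilibrium.

## III. THE CRITICAL MASS AND THE COMMUNITY'S LONG-TERM EVOLUTION

*A. Communities below the critical mass*

Define
$$\alpha^*=\frac{(1-\delta)c}{\delta(1-2\varepsilon)b}.$$
Below this level, even the promise of every future service from compliant users cannot pay for one contribution.

**Theorem 1.** Under any protocol, suppose that fewer than $\alpha^*(N-1)$ of the other users are compliant or use a strategy that ever serves. Then never serving is a selfish user's unique best response. In particular, if $\alpha<\alpha^*$, then $U_*(N)=(b-c)|A|/N$ for all large $N$.

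*Proof*: Let $\beta<\alpha^*$ be the fraction of the other users who might serve. Consider serving at one history and never afterwards. Given either value of the report, the expected discounted future benefit lies in $[0,\delta b\beta/(1-\delta)]$. Serving changes the probability of each report by $1-2\varepsilon$. Its net gain is thus at most $c\beta/\alpha^*-c<0$, and the one-shot deviation principle gives the first claim.

For $\alpha<\alpha^*$ and large $N$, every protocol consequently has an equilibrium in which only compliant users serve. Telling them always to serve attains the stated value. ■

From now on, unless stated otherwise, we assume
$$\delta(1-2\varepsilon)b>c.\tag{2}$$
This is the condition $\delta>c/b$ of [1], adjusted for errors. Consider the rule that serves all compliant clients, and serves a selfish client exactly when its last report matched its recommendation. By (1) and (2), obedience to this rule is an equilibrium. Hence
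$$\liminf_{N\to\infty}\,[U^*(N)-U_*(N)]\ge(1-\alpha)(1-\varepsilon)(b-c)\qquad\text{if }\alpha<\alpha^*.\tag{3}$$
We now show that the entire gap disappears when $\alpha>\alpha^*$.

*B. The construction of the robust protocol*

Let $\alpha>\alpha^*$, and fix any protocol $\kappa$ and any Nash equilibrium $\sigma$ under it.

Compliant users can now pay for one contribution from each user, which provides a starting point for backward induction. Two obstacles remain. First, $\sigma$ may rely on promises of unbounded duration, including exemptions from work, so ending it can destroy earlier incentives. We phase it out by issuing *tickets*. Second, backward induction controls only future behavior, while the incentives in $\sigma$ also depend on what others have already done. We handle this with an *alarm*.

Set
$$\Delta=\min\Big\{c,\ \ \delta(1-2\varepsilon)b-c,\ \ \frac c2\Big(\frac{\alpha}{\alpha^*}-1\Big)\Big\}>0.$$
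Choose $\lambda\in(0,1]$ and an integer $D\ge1$ such that
$$\delta(1+\lambda)<1,\qquad 2b\sum_{s\ge1}\delta^s\big((1+\lambda)^s-1\big)\le\frac\Delta2,\tag{4}$$
$$(1-\delta^D)\frac{c\alpha}{\alpha^*}-c\ge\Delta,\qquad \frac{\delta^D(b+c)}{1-\delta}\le\frac\Delta8.\tag{5}$$
An integer $T\ge1$ and a small $\xi>0$ will be chosen later. Put
$$f_t=\min\{1,(1+\lambda)^{t-T}\},\qquad \zeta=\xi^{T+1},$$
and assume $N\ge\zeta^{-2}$. All constants in $O(\cdot)$, and the meaning of "small $\xi$", depend only on $b,c,\delta,\varepsilon,\alpha,T$.

The new protocol $\hat\kappa$ sends only one-bit recommendations. It runs in cycles with periods $0,\dots,T+D$, and erases its state between cycles.

*1) Simulation.* Fix $T$ consecutive periods over which $E\bar z_t$ under $(\kappa,\sigma)$ averages at least $U(\kappa,\sigma)/(b-c)-1/T$. Such periods exist by the definition of $U$. Renumber them $0,\dots,T-1$.

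Before each cycle, the device privately runs an independent simulation $S$ of $(\kappa,\sigma)$ through the end of these periods. We call its $N$ simulated users *roles*. Let $\Phi_t(v,v')$ be the action that role $v$ would take in period $t$ if its client were $v'$, with $\Phi_t(v,v)=0$. This matrix is determined before the simulated period-$t$ matching.

The *record* $w_t(v)$ consists of the type of $v$ and the entries $(m_s,x_s,n_s,n'_s)_{s<t}$. Here $m_s$ is the action of $v$, $x_s$ is the action of its server, and $n_s,n'_s$ indicate errors in the two corresponding reports.

For each type, let $Q_{t+1}$ be the empirical distribution of the records $w_{t+1}(v)$. Let $P_{t+1}$ be the distribution, given $S$, of
$$\big(w_t(v),\ \Phi_t(v,v'),\ \Phi_t(v'',v),\ n,\ n'\big).$$
Here $v$ is a uniform role of that type, $v'$ and $v''$ are uniform over all roles, and $n,n'$ are Bernoulli$(\varepsilon)$, all independently. Fix a maximal coupling of $P_{t+1}$ and $Q_{t+1}$.

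*2) Social rule.* In period 0, each real user independently receives a uniform role of its own type. With probability $f_0$ it also receives a ticket, whose value is Bernoulli$(1-\varepsilon)$. Roles and tickets are hidden and last one period.

In periods $t\le T$, if the client holds a ticket, its server's recommendation is the ticket's value. Otherwise the recommendation is $\Phi_t(v,v')$, where $v$ and $v'$ are the roles of the server and the client. Write $e_{i,t}=1$ if the report on server $i$ differs from its recommendation, and $e_{i,t}=0$ otherwise.

*3) Reputation scheme.* After period $t<T$, consider user $i$ with role $v$, recommendation $r_t$, client $j$ and server $l$. Let $o_t$ indicate that $j$ held a ticket. The device forms a *virtual entry* for $i$:

- $m_t=\Phi_t(v,v')$, where $v'$ is the role of $j$ if $o_t=0$, and a fresh uniform role if $o_t=1$.
- $x_t=\Phi_t(v'',v)$, where $v''$ is the role of $l$.
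- $n_t=e_{i,t}$ if $r_t=m_t=1$. Otherwise $n_t$ is a fresh Bernoulli$(\varepsilon)$ variable.
- $n'_t=e_{l,t}$ if $i$ held no ticket. Otherwise $n'_t$ is a fresh Bernoulli$(\varepsilon)$ variable.

The device appends this entry to $w_t(v)$ and passes the result through the transition kernel of the maximal coupling. It then gives $i$ a uniform role among those with the resulting record.

User $i$ also receives a new ticket, of value $1-e_{i,t}$, with probability
$$\begin{cases}f_{t+1}&\text{if }m_t=1,\\ 1&\text{if }m_t=0,\ o_t=1,\\ (f_{t+1}-f_t)/(1-f_t)&\text{if }m_t=0,\ o_t=0.\end{cases}\tag{6}$$
In particular, everybody holds a ticket in period $T$, so $\Phi_T$ is never needed.

Rule (6) is the main step. Work that $\sigma$ would not have demanded always earns a ticket. Yet if $o_t$ has mean $f_t$, the overall ticket probability is $f_{t+1}$ for both values of $m_t$. The old promises are therefore scaled down evenly, and tickets more than replace the lost incentive.

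*4) Alarm.* Given $S$, define an *ideal user* as an obedient user subject to rules 2) and 3), with fresh independent partners in each period. Its client has a uniform role and, independently, holds a Bernoulli$(1-\varepsilon)$ ticket with probability $f_t$. Its server has a uniform role and obeys.

A *cycle history* in period $t$ is a string
$$g=(r_0,y_0,y'_0,\dots,r_{t-1},y_{t-1},y'_{t-1},r_t),$$
where $y_s$ and $y'_s$ are the reports on the user and on its server. Let $p_S(g)$ be its probability for an ideal selfish user. Tickets and errors ensure that $p_S(g)\ge(f_0\varepsilon^3)^{T+1}$.

Let $g_{i,t}$ be the cycle history of real user $i$. After each period $t<T$, and before issuing tickets, the device computes
$$Z_t=\frac1N\sum_{i\notin A}\frac{e_{i,t}-\varepsilon}{(1-2\varepsilon)\,p_S(g_{i,t})}.\tag{7}$$
It raises a hidden alarm if $Z_t>Y_t$, where the $Y_t$ are independent and uniform on $[\xi^{T-t},2\xi^{T-t}]$. After an alarm, all probabilities in (6) are replaced by 1 for the rest of the cycle.

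*5) Closing periods.* In periods $T+1,\dots,T+D$, a compliant server with client $j$ is told to play $1-e_{j,T}$. Selfish servers are told to play 0, and all reports are ignored.

*C. Users' incentives and the optimal protocol*

A user's *path* consists of its cycle history, payoffs, roles, tickets and virtual entries through the end of period $T$. Its *virtual path* is the sequence of its virtual entries. Following (1), for $t<T$ put
$$X_t=c(1-2r_t)+\psi(e_t)\sum_{s=t+1}^{T}\delta^{s-t}u_s .$$
The first lemma shows that an ideal user reproduces $\sigma$ and acquires an incentive margin, even if all the incentive constraints of $\sigma$ bind. Distances between distributions are in total variation.

**Lemma 1.** An ideal user has the following properties.

(i) Given $S$, its period-$t$ role is uniform within its type. It holds a ticket with probability $f_t$, independently of its role. Given that it holds one, the value is Bernoulli$(1-\varepsilon)$.

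(ii) Averaged over $S$, its virtual path is within $O(N^{-1/2})$ of the sequence of entries of a uniform role of its type.

(iii) If it is selfish, then for every $t<T$ and every period-$t$ cycle history $g$, again averaging over $S$,
$$E[\mathbf 1_gX_t]\ge\tfrac12\Delta f_tP(g)-O(N^{-1/2}).$$

*Proof*: See Appendix A. ■

To compare real and ideal users, define the *reference run* of a cycle as the run in which everybody obeys and the alarm is disabled.

**Lemma 2.** (i) Given $S$, the paths of two distinct users in the reference run are jointly within $O(1/N)$ of those of independent ideal users.

(ii) Consider two runs driven by the same random variables, which initially differ only in the histories or strategies of a set $B$ of users. While their alarms agree, at most $3^s|B|$ users experience a difference within $s$ periods. A given user outside $B$ does so with probability at most $3^s|B|/(N-1)$.

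*Proof*: See Appendix B. ■

The incentives in $\sigma$ hold only on average over $S$. An alarm that was more likely for some simulations than for others could spoil this average. The weights in (7) prevent that. Fix pure strategies and condition on the complete past before a cycle. Define
$$d_t=\frac1N\sum_{i\notin A}\#\{\text{period-}t\text{ cycle histories at which }i\text{ disobeys}\},$$
and let $\tau^\circ=\min\{t<T:d_t>Y_t\}$, with $\min\emptyset=\infty$. Note that $\tau^\circ$ does not depend on $S$.

**Lemma 3.** Let $\tau$ be the period after which the alarm is first raised, or $\infty$ if there is none. For all pure strategies, $P(\tau\ne\tau^\circ)=O(\xi)$.

*Proof*: See Appendix B. ■

The next two lemmas provide the base and the step of the backward induction.

**Lemma 4.** For small $\xi$, every best response of a selfish user, to any belief, obeys in all closing periods.

**Lemma 5.** Let $\xi$ be small and $t\le T$. Fix a selfish user $i$, pure strategies for the others, and the complete past before a cycle. Suppose that $i$, and all but at most $\zeta N$ of the other selfish users, obey in periods $t+1,\dots,T+D$. Then at every period-$t$ cycle history, obeying rather than disobeying raises $i$'s expected payoff within the cycle, discounted to period $t$, by at least $\Delta f_t/4$.

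*Proofs*: See Appendix C. ■

These lemmas yield the main result.

**Theorem 2.** Assume (2), and let $\alpha>\alpha^*$ and $\eta\in(0,1)$. There are $K$, $\zeta>0$ and $N_0$, depending only on $b,c,\delta,\varepsilon,\alpha,\eta$, with the following property. For every $N\ge N_0$, every protocol $\kappa$ and every Nash equilibrium $\sigma$ under it, there is a $(K,\zeta)$-robust protocol $\hat\kappa$ such that
$$U(\hat\kappa,\hat\sigma)\ge U(\kappa,\sigma)-\eta$$
whenever all but at most $\zeta N$ users obey in $\hat\sigma$. One can take $K\le C/\eta$, with $C$ independent of $\eta$. In particular,
$$\lim_{N\to\infty}\,[U^*(N)-U_*(N)]=0.$$

*Proof*: See Appendix D. ■

By (3), the threshold $\alpha^*$ cannot be lowered. Since $\alpha^*\to0$ as $\delta\to1$, any positive fraction of compliant users can lead a sufficiently patient community close to the social optimum.

**Corollary 1.** If $(1-2\varepsilon)b>c$ and $\alpha>0$, then $\lim_{\delta\to1}\liminf_{N\to\infty}U_*(N)=b-c$.

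*Proof*: See Appendix E. ■

*D. The community's long-term evolution*

As in [1], let each selfish user revise its strategy independently with probability $\gamma>0$ per period. Each revision is, independently with probability $\mu$, a mutation to an arbitrary pure strategy. Otherwise it is a best response to some distribution over the profiles held during the previous $M$ periods. Beliefs thus follow actual behavior, in place of the fixed beliefs of [1].

Dominance solvability is known to imply convergence of adaptive learning [16], and population-independent convergence times are known for coordination games with sufficient noise [17]. Here the critical mass separates fast convergence from exponential delay.

**Corollary 2.** (i) Under the protocol of Theorem 2, let $\mu\le\zeta/4$, $L=\lceil\gamma^{-1}\ln(4/\zeta)\rceil$ and $t^*=(K+1)(M+L)$. From any initial strategies, at any time $t\ge t^*$, all but at most $\zeta N$ users hold the obedient strategy with probability at least $1-t^*e^{-\zeta^2N/2}$.

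(ii) Suppose instead that $\alpha+\mu<\alpha^*$, that $N$ is large, and that selfish users never serve in the initial $M$ profiles. Under any protocol, with probability at least $1-te^{-(\alpha^*-\alpha-\mu)^2N/2}$, the only selfish users who serve up to time $t$ are those whose latest revision was a mutation.

*Proof*: See Appendix E. ■

## IV. NUMERICAL ILLUSTRATION

Table 1 evaluates the formula for $\alpha^*$ at the values $c=1$, $\varepsilon=0.05$ and $b\in\{3,5\}$ used in the experiments of [1]. Condition (2) holds in every entry.

Table 1. The critical fraction of compliant users.

| | $\delta=0.5$ | $\delta=0.9$ | $\delta=0.99$ |
|---|---|---|---|
| $b=3$ | 37.0% | 4.1% | 0.37% |
| $b=5$ | 22.2% | 2.5% | 0.22% |

Take $b=3$, $\delta=0.99$ and $N$ large. If 0.3% of users are compliant, the designer can guarantee only about 0.3% of the social optimum. If 0.4% are compliant, it can guarantee almost all of the sustainable welfare, which exceeds 95% of the optimum.

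## V. CONCLUSION AND FUTURE RESEARCH

Under (2), a large community that has enough compliant users to pay for one contribution can make near-optimal sustainable welfare its only rationalizable outcome. With fewer, no protocol removes free-riding.

Four questions remain open. First, our proof requires a very large $N_0$, so it settles what is achievable without supplying a practical protocol for small communities. Second, we have not treated $\alpha=\alpha^*$, or determined the critical mass when (2) fails. Third, the construction uses the fact that both parties see the report and that the client sees nothing more. If reports were hidden from servers, tickets could reveal information that the original equilibrium needs to conceal. Fourth, we assume that compliant users can be identified and that reports are truthful. Removing these assumptions calls for further incentive constraints.

## APPENDIX A
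## PROOF OF LEMMA 1

Condition on $S$, the past, and the presence and value of the client's ticket. The distribution of the ideal user's entry $(m_t,x_t,n_t,n'_t)$ then depends only on $S$ and its current role. We may therefore generate the process in two stages.

First generate $S$, the roles and the entire virtual path, without reference to tickets. Then generate everything else from independent auxiliary variables, as follows.

- Draw $o_t\sim\mathrm{Bernoulli}(f_t)$. Set $r_t=m_t$ if $o_t=0$, and draw $r_t\sim\mathrm{Bernoulli}(1-\varepsilon)$ otherwise.
- Set $e_t=n_t$ if $r_t=m_t=1$, and draw a fresh error otherwise. The error $e_T$ is always fresh.
- Let $a_t$ indicate that the user holds a ticket. Set $y'_t=x_t\oplus n'_t$ if $a_t=0$. Otherwise $y'_t$ is the ticket's value subject to a fresh error.
- Draw the initial ticket by rule 2), and draw $a_{t+1}$ by (6).

*Part (i).* If the current role is uniform within its type, the extended record has distribution $P_{t+1}$. The coupling converts this to $Q_{t+1}$, so the next role is uniform too. Given the first stage, averaging (6) over $o_t$ gives $f_{t+1}$ for either value of $m_t$. Finally, $e_t$ is independent of $(m_t,o_t)$ and of the ticket lottery, so the value $1-e_t$ has the stated distribution.

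*Part (ii).* We use a simple fact about the matching. For a fixed number $k$ of users, with probability $1-O_k(1/N)$ their clients and servers are $2k$ distinct further users. Given this event, those partners are uniformly distributed, by symmetry.

Condition on the simulation up to the choice of $\Phi_t$. For each record $w$, the number $Q_{t+1}(w)$ is an average of $\Theta(N)$ indicators. Each depends only on one role's two partners and two errors. The matching fact with $k=1,2$ shows that this average has mean $P_{t+1}(w)+O(1/N)$ and variance $O(1/N)$.

There are $O(1)$ records. The probability that the coupling ever changes the user's record is therefore $O(N^{-1/2})$. If it never does, the virtual path is the sequence of entries of the user's final role, which is uniform by (i).

*Part (iii).* It suffices to prove the bound on each event $G=\{g,\ m_t=m\}$, for $m\in\{0,1\}$. For $t<s\le T$,
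$$u_s=\big[b(1-a_s)x_s-c(1-o_s)m_s\big]+b\,a_s(1-e_{s-1})-c\,o_sr_s,\tag{8}$$
where the bracket is zero for $s=T$.

Given $G$ and $e_t$, the term $o_sr_s$ has mean $f_s(1-\varepsilon)$. So does $a_s(1-e_{s-1})$ when $s\ge t+2$. Since $e_t$ is independent of $G$ and $E\psi(e_t)=0$, these terms contribute nothing to $E[\mathbf 1_GX_t]$. The remaining ticket term, for $s=t+1$, contributes
$$\delta(1-2\varepsilon)b\,P(G,\ a_{t+1}=1).$$

Suppose first that $r_t=0$ or $m_t=0$. Then $e_t$ is a fresh variable, independent of all the brackets in (8), which therefore contribute nothing. If $r_t=0$, the total is at least $cP(G)$. If $r_t=1$ and $m_t=0$, then $o_t=1$ and hence $a_{t+1}=1$. The total is then $(\delta(1-2\varepsilon)b-c)P(G)$. Both totals are at least $\Delta P(G)$.

Now suppose $r_t=m_t=1$, so that $e_t=n_t$. Given $G$ and the entire first stage, both $a_s$ and $o_s$ have mean $f_s$ for all $s>t$. For $a_{t+1}$ this uses $m_t=1$. Also, the conditional probability of $G$ given the first stage is a function $\varphi(H)\in[0,1]$ of
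$$H=\big((m_s,n_s,x_s\oplus n'_s)_{s<t},\ m_t\big),$$
and it vanishes unless $m_t=1$. With $\tilde u_s=bx_s-cm_s$, we obtain
$$E[\mathbf 1_GX_t]=E\Big[\varphi(H)\Big(-c+f_{t+1}\delta(1-2\varepsilon)b+\psi(n_t)\sum_{t<s<T}\delta^{s-t}(1-f_s)\tilde u_s\Big)\Big].\tag{9}$$

By (ii), at a cost of $O(N^{-1/2})$, we may evaluate (9) and $P(G)=E\varphi(H)$ for a uniform selfish user in $(\kappa,\sigma)$. There the sum extends to all $s>t$, because $f_s=1$ for $s\ge T$. That user knows $H$ when it acts, so (1) gives
$$E\Big[\varphi(H)\psi(n_t)\sum_{s>t}\delta^{s-t}\tilde u_s\Big]\ge c\,E\varphi(H).$$

Write $1-f_s=(1-f_t)-(f_s-f_t)$. We have $0\le f_s-f_t\le f_t((1+\lambda)^{s-t}-1)$ and $|\tilde u_s|\le b$, and $n_t$ is independent of $H$. By (4), the right side of (9), evaluated in $(\kappa,\sigma)$, is at least
$$\Big(-c+f_t\delta(1-2\varepsilon)b+(1-f_t)c-\tfrac12\Delta f_t\Big)E\varphi(H)\ \ge\ \tfrac12\Delta f_t\,E\varphi(H).\qquad■$$

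## APPENDIX B
## PROOFS OF LEMMAS 2 AND 3

*A. Proof of Lemma 2*

For (i), we prove the statement for every fixed number $k$ of users, by induction on the number of periods. The initial roles and tickets are independent.

In the next period, outside an event of probability $O_k(1/N)$, the partners of the $k$ users are $2k$ distinct further users, chosen uniformly and independently of the past. Apply the induction hypothesis to these $3k$ users. By Lemma 1(i), up to $O_k(1/N)$, the partners independently supply the inputs prescribed for ideal users. A client's role and ticket value may be correlated, but the server's path never uses both. It uses the value when there is a ticket, and the role otherwise. This completes the induction. Starting from two users, at most $2\cdot3^{T+1}$ users are involved.

For (ii), suppose that a user, its client and its server have the same data and strategies in both runs, and that the alarms agree. Then the user's payoff and updated data also agree. Differences therefore spread only to partners, and their number at most triples each period.

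Similarly, at most $3^s$ users can reach a given user through $s$ successive matchings. By symmetry, each other user is among them with probability at most $3^s/(N-1)$. A union bound over $B$ finishes the proof. ■

*B. Proof of Lemma 3*

Let $Z_t^\circ$ be (7) under the given strategies with the alarm disabled. These variables are independent of the thresholds, and $\tau=\min\{t<T:Z_t^\circ>Y_t\}$.

Consider a period $t$ such that
$$d_s\le2\xi^{T-s}\quad\text{for all }s<t.\tag{10}$$
The set $B$ of users who disobey at some cycle history before period $t$ has size $O(\xi^{T-t+1}N)$. The histories $g_{i,t}$ do not depend on period-$t$ actions. By Lemma 2(ii), all but $O(|B|)$ of them equal their counterparts $g^{\rm ref}_{i,t}$ in the reference run.

Define $Z'_t$ by (7), using the histories $g^{\rm ref}_{i,t}$ and the mismatches
$$e^{\rm ref}_{i,t}\oplus\mathbf 1\{i\text{ disobeys at }g^{\rm ref}_{i,t}\}.$$
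The summands are bounded, so $|Z^\circ_t-Z'_t|=O(\xi^{T-t+1})$.

Given the history, a mismatch has mean $\varepsilon$ under obedience and $1-\varepsilon$ under disobedience. By Lemma 2(i), given $S$, the variable $Z'_t$ thus has mean $d_t+O(1/N)$ and variance $O(1/N)$. Since $N^{-1/2}\le\xi^{T+1}$,
$$E|Z_t^\circ-d_t|=O(\xi^{T-t+1}).$$
The density of $Y_t$ is $\xi^{t-T}$, so $Y_t$ lies between $Z_t^\circ$ and $d_t$ with probability $O(\xi)$.

If $\tau\ne\tau^\circ$, then $t=\min(\tau,\tau^\circ)$ satisfies (10), and $Y_t$ lies between these two numbers. Summing over the periods that satisfy (10) proves the lemma. ■

## APPENDIX C
## PROOFS OF LEMMAS 4 AND 5

*A. Proof of Lemma 4*

Suppose that $i$ serves at a history in a closing period. Let it instead refuse, privately generate a report as if it had served, and continue its original strategy using that report. This saves $c$.

Fix the others' pure strategies, and condition on the complete past and the current matching. Couple the two continuations so that the generated report equals the original one. The device ignores the actual report, so the continuations initially differ only in the client's history.

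By Lemma 2(ii), while the alarms agree, the statistics (7) differ by $O(3^s/N)$ after $s$ periods. The alarms therefore disagree by then with probability $O(3^s/(N\xi^T))=O(3^s\xi)$. The probability that a difference reaches $i$ while they agree is $O(3^s/N)$.

The expected future loss is consequently at most
$$(b+c)\sum_{s\ge1}\delta^s\min\{1,O(3^s\xi)\}.$$
This tends to zero with $\xi$, and so is less than $c$ for small $\xi$. The history has positive probability, so the original strategy is strictly dominated. ■

*B. Proof of Lemma 5*

Call a user *exceptional* if it may disobey after period $t$ of the cycle. A given future partner of $i$ is exceptional with conditional probability $O(\zeta)$.

Suppose first that $t=T$. Apart from exceptional servers, $i$ is served in a closing period exactly when its server is compliant and $e_{i,T}=0$. By (5), the gain from obeying is at least
$$-c+(1-2\varepsilon)b\alpha\sum_{s=1}^D\delta^s-O(\zeta)\ \ge\ \Delta-O(\xi),$$
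which suffices.

Now let $t<T$, and fix a cycle history $g$. Posteriors do not depend on a user's own past actions, so we may assume that $i$ obeys throughout the cycle. Given everything before period $T$, its expected closing payoff is a constant plus $O(\zeta)$. By (1), the gain from obeying is $E[X_t\mid g]+O(\zeta)$.

*1) A lower bound on $P(g)$.* With probability at least $1/2$, the client of $i$ in period $s+1$ differs from its server in period $s$, for every $s<t$. Condition on such matchings.

The initial client has a ticket of the required value with probability at least $f_0\varepsilon$. In each period $s<t$, the reports on $i$, on its server and on its next client come from three distinct transactions. They take any required values with conditional probability at least $\varepsilon^3$. The next client then receives a ticket with probability at least $\lambda f_0$, with or without an alarm. Hence, whatever the others' strategies,
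$$P(g)\ge\tfrac12(\lambda f_0\varepsilon^3)^{T+1}.\tag{11}$$

*2) Reduction to a fixed alarm time.* Consider the run in which the alarm is imposed after period $\tau^\circ$. By Lemma 3, it agrees with the true run outside an event of probability $O(\xi)$. We show that in this run, for every value of the thresholds,
$$E[\mathbf 1_gX_t]\ge\tfrac12\Delta f_tP(g)-O(\xi).\tag{12}$$
Given the thresholds, $\tau^\circ$ is a constant, and $S$ retains its original distribution. For $t<s<T$ and small $\xi$, we have $d_s\le2^{3T+1}\zeta<\xi^T\le Y_s$. Thus either $\tau^\circ\le t$ or $\tau^\circ=\infty$.

*3) The case $\tau^\circ\le t$.* Everybody holds a ticket in periods $s=t+1,\dots,T$. Unless its server is exceptional, $i$ receives
$$u_s=b(1-e_{i,s-1})-c(1-e_{j,s-1}),$$
where $j$ is its period-$s$ client.

For $s=t+1$, the pair $(\mathbf 1_g,e_{j,t})$ is independent of $e_{i,t}$, since $j\ne i$. For $s\ge t+2$, both mismatches are new independent errors unless $j$ is exceptional. Therefore
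$$E[\mathbf 1_gX_t]=\big(c(1-2r_t)+\delta(1-2\varepsilon)b\big)P(g)+O(\zeta),$$
which implies (12).

*4) The case $\tau^\circ=\infty$.* Here $d_s\le2\xi$ for all $s<T$, and at most $\zeta N$ users may disobey in period $T$. Only $O(\xi N)$ users therefore disobey at any cycle history through period $T$. By both parts of Lemma 2, the path of $i$ is within $O(\xi)$ of an ideal path. Lemma 1(iii) gives (12).

Average (12) over the thresholds, return to the true run, and divide by $P(g)$ using (11). The gain is at least $\Delta f_t/2-O(\xi)$. Since $f_t\ge f_0$, this is at least $\Delta f_t/4$ for small $\xi$. ■

## APPENDIX D
## PROOF OF THEOREM 2

Take
$$T=\big\lceil(b-c)(D+3+1/\lambda)/\eta\big\rceil,\qquad K=T+2.$$
Then choose $\xi$ small, and set $N_0=\lceil\zeta^{-2}\rceil$. None of these choices depends on $(\kappa,\sigma)$.

*A. Robustness*

For $1\le k\le K$, let $\Sigma_k$ contain the strategies that obey at all histories in periods $T+2-k,\dots,T+D$ of every cycle. Let $k<K$, and consider a best response to a belief under which all but at most $\zeta N$ of the other selfish users play in $\Sigma_k$.

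By Lemma 4, it obeys in the closing periods. This settles $k=0$. For $k\ge1$, we show successively that it obeys in periods $t=T,T-1,\dots,T+1-k$.

Suppose it obeys after period $t$ of every cycle, but disobeys at some period-$t$ history. Change that single action. By Lemma 5, conditional on the history, this gains at least $\Delta f_t/4$ within the cycle. By (4) and (5), the loss in all later cycles is at most
$$\frac{\delta^{T+D+1-t}(b+c)}{1-\delta}\le\frac{\Delta}{8}\,\delta^{T-t}\le\frac{\Delta f_t}{8}.$$
The history has positive probability, so this contradicts optimality. The best response therefore lies in $\Sigma_{k+1}$.

*B. Social welfare*

Suppose all but at most $\zeta N$ users obey, and condition on the pure strategies and the past before a cycle. Then $d_t<\xi^T$ for all $t<T$, so $\tau^\circ=\infty$. By Lemmas 2 and 3, the path of each obedient user is within $O(\xi)$ of an ideal path.

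For an ideal user, $Er_t\ge(1-f_t)Em_t\ge Em_t-f_t$. Moreover, $\sum_{t<T}f_t\le1/\lambda$. Put $V=U(\kappa,\sigma)/(b-c)\le1$. By Lemma 1(ii) and the choice of the simulated periods, the expected number of services per user in the cycle is at least
$$TV-1-1/\lambda-O(\xi)\ \ge\ TV-2-1/\lambda.$$
Dividing by the cycle length $T+D+1$ gives a service rate of at least $V-(D+3+1/\lambda)/T$. The welfare is therefore at least $U(\kappa,\sigma)-\eta$.

Obedience is the unique equilibrium under $\hat\kappa$. Taking the supremum over $(\kappa,\sigma)$ yields $U^*(N)-\eta\le U_*(N)\le U^*(N)$ for all $N\ge N_0$. ■

## APPENDIX E
## PROOFS OF THE COROLLARIES

*A. Proof of Corollary 1*

For $\delta$ near 1, both (2) and $\alpha>\alpha^*$ hold. By Theorem 2, it suffices to exhibit one nearly efficient equilibrium for all large $N$. We use review blocks in the spirit of Radner [18]. Put
$$\ell=\lfloor(1-\delta)^{-1/2}\rfloor,\qquad R=\ell^{2/3},\qquad c'=2c/(1-2\varepsilon).$$

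Number the periods of a block $0,\dots,\ell-1$. For each user, let $\hat e_t$ be its mismatch if it was told to serve, and a fresh Bernoulli$(\varepsilon)$ variable otherwise. Define
$$W_t=c'\sum_{s<t}\delta^s(\hat e_s-\varepsilon),\qquad \rho=\min\big(\{t:|W_t|\ge R\}\cup\{\ell\}\big).$$
The user is *active* while $t<\rho$. Under obedience, Kolmogorov's inequality gives $\pi_t:=P(\rho>t)\ge1-c'^2\ell^{-1/3}$ for $t<\ell$.

A server is told to serve exactly when it is active and its client is not *barred*. Nobody is barred in the first block. Recursively, let $\beta$ be the unconditional barring probability in the current block under obedience. At the end of the block, assign each user the fine
$$F=R+c'+W_\rho+c(1-\beta)\sum_{t=\rho}^{\ell-1}\delta^t\ \in\ [0,\ 2R+2c'+c\ell].$$
In each period of the next block, bar that user independently with probability $F/J$, where $J=b\delta^\ell\sum_{t<\ell}\delta^t\pi_t$. As $\delta\to1$ we have $J\sim b\ell$, so $F/J\le1$ for $\delta$ near 1.

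If the others obey, their variables $\hat e_t$ are independent Bernoulli$(\varepsilon)$ variables whatever $i$ does. Among these variables in the current and previous blocks, $i$ has information only about those of at most $4\ell$ partners. Its future servers are thus active, and its future clients barred, with their unconditional probabilities, up to an error that vanishes uniformly as $N\to\infty$ with $\delta$ fixed.

Up to such an error, barring in the next block costs $i$ exactly $F$, discounted to the start of the current block. The last term of $F$ cancels the saving from becoming inactive. Refusing one request in period $t$ saves $c\delta^t$. By optional stopping, it raises the conditional mean of $W_\rho$ by $c'(1-2\varepsilon)\delta^t=2c\delta^t$. Serving unasked costs $c$ and brings no reward. Obedience is therefore an equilibrium for large $N$.

Finally, $EF\le R+c'+c\ell P(\rho<\ell)=o(\ell)$. Hence $\beta\to0$ and $\pi_t\to1$ as $\delta\to1$, uniformly over periods, blocks and $N$. The service rate is at least $\pi_t-\beta$, which tends to 1. ■

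*B. Proof of Corollary 2*

For (i), call a selfish user *stale* if it has not revised in the last $L$ periods, or if its latest revision was a mutation. At any time after period $L$, these events are independent across users and have probability at most $(1-\gamma)^L+\mu\le\zeta/2$. By Hoeffding's inequality, more than $\zeta N$ users are stale with probability at most $e^{-\zeta^2N/2}$.

Put $t_k=t-(K-k)(M+L)$. With the stated probability, at most $\zeta N$ users are stale at each time in $[t_0,t]$. We claim that on this event all non-stale selfish users play in $\Sigma_k$ throughout $[t_k,t]$.

This is trivial for $k=0$. A user that is not stale at a time in $[t_{k+1},t]$ last chose a best response to profiles from $[t_k,t]$. Definition 2 places that response in $\Sigma_{k+1}$. The case $k=K$ proves (i).

For (ii), put $h=\alpha^*-\alpha-\mu$. At each time, Hoeffding's inequality bounds the number of current mutants by $(\mu+h/2)N$, except with probability $e^{-h^2N/2}$. For large $N$ we have $|A|+(\mu+h/2)N<\alpha^*(N-1)$. While these bounds hold, induction and Theorem 1 show that every revision other than a mutation selects the strategy of never serving. A union bound over $t$ periods proves (ii). ■
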